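\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, mathtools}
\usepackage{hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Liquidity-Independent Convergence Rate for Transfer Algorithms in Any Fair Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Transfer Algorithms in Any Fair Order}
\institute{}
\maketitle

\begin{abstract}
The transfer algorithm splits a trade among AMMs by moving input between pools without reversing their price order. Its published rate depends on a liquidity heterogeneity parameter $\kappa$. We prove that no such parameter is needed under a fair schedule. Consider any separable strictly concave objective with linear and box constraints. Suppose that no transfer overshoots, and that in any $T$ consecutive rounds every circuit of the constraint matrix gets at least half of its optimal transfer. Then the iterates converge linearly, with non-explicit constants that depend only on the matrix and $T$. We deduce a liquidity-independent rate for multi-hop routing, provided that every token has a direct pool to the target and the rates of the remaining pools stay in a narrow band. For $N$ one-hop pools, $600N^2$ sweeps over the pairs halve the error in any order, and the exponent $2$ is optimal.
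\end{abstract}

\section{Introduction}
The transfer algorithm of Jiang, Li and Wen \cite{jiang} routes a swap through $N$ Automated Market Makers (AMMs). Each round moves input from a donor pool to a receiver pool. The amount is halved until the transfer is \emph{legitimate}, meaning that the two prices do not cross. Jiang and Wen \cite{rate} bounded the number of rounds by $\mathcal{O}(N\kappa\log\frac1\varepsilon)$, where $\kappa$ is the ratio of the largest to the smallest curvature of the trading functions. They conjectured that the true dependence on $\kappa$ is far weaker. In \cite{continuation} they named a multi-hop transfer algorithm as future work.

We show that legitimacy removes all dependence on the trading functions, as long as no possible transfer is neglected for long. The order of the transfers may be adversarial.
\begin{enumerate}
\item For any linear constraints, legitimate transfers along circuits in a $T$-fair order converge linearly on every separable strictly concave objective. The constants depend only on the constraint matrix and $T$ (Theorem~\ref{thm:main}). Neither smoothness nor strong concavity is assumed. Cyclic exact line search over the cycles of a flow network is a special case.
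\item A multi-hop transfer algorithm, in which exchange rates compound, converges at a rate that depends only on $N$ and $T$ (Theorem~\ref{thm:multi}). Here every token needs a direct pool to the target, and the pools that do not lead to the target must keep their rates in a band whose width depends only on $N$ and $T$. Their liquidities are arbitrary.
\item For one hop, $600N^2$ sweeps over all pairs halve both the objective gap and the distance to the optimum (Theorem~\ref{thm:onehop}). Some fixed cyclic order needs $\Omega(N^2)$ sweeps (Proposition~\ref{prop:lower}).
\end{enumerate}
The greedy choice of donor and receiver in \cite{jiang} need not be fair, so we do not prove the conjecture of \cite{rate} for that rule alone. Theorem~\ref{thm:main} covers it once every second round is taken from a round-robin list.

Earlier linear rates for cyclic and almost cyclic descent depend on the curvature of the objective or on an error bound for it. This holds for the theorem of Luo and Tseng \cite{luo-tseng} and for the two-coordinate methods of \cite{cristofari,safeguarded}. The greedy rate of \cite{ramesh} also depends on curvature. Without separability, exact cyclic descent on a smooth convex function need not converge at all \cite{bolte-pauwels}.

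The closest objective-independent results optimize over the circuits. Weintraub \cite{weintraub} looks for a largest improvement, and Karzanov and McCormick \cite{karzanov} take a circuit of minimum mean cost. Scaling and interior point methods \cite{hochbaum,vegh,two-sparse} solve such problems in polynomial time, and we do not improve their running times. What is new here, to our knowledge, is an objective-independent rate that needs no selection rule, randomization or scaling.

Section~\ref{sec:background} gives the definitions and Section~\ref{sec:main} proves the general theorem. Sections~\ref{sec:multi} and~\ref{sec:onehop} treat multi-hop and one-hop routing. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}
Let $E_i$ be continuous and strictly concave on a compact interval $I_i$, and put $I=\prod_{i=1}^N I_i$. Kinks are allowed. We study
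\begin{equation}\label{eqn:problem}
\text{maximize}\quad F(\x)=\sum_{i=1}^N E_i(x_i)\qquad\text{subject to}\quad \x\in I,\quad A\x=\mathbf b.
\end{equation}
We assume feasibility and denote the unique optimum by $\x^*$. The \emph{one-hop problem} has increasing $E_i$, intervals $I_i=[0,X]$, and the single constraint $\sum_i x_i=X$. Norms and distances are in $\ell_\infty$ unless marked otherwise.

A \emph{circuit} is a vector $\bc\in\ker A$ with $\|\bc\|=1$ and inclusion-minimal support. There are finitely many. They correspond to pairs of pools in the one-hop problem, and to simple cycles when $A$ is the incidence matrix of a network. Let $\Lambda$ be the largest value of $1/|c_i|$ over the nonzero entries of all circuits. We use the conformal decomposition theorem \cite{rockafellar}: every $\w\in\ker A$ is a positive combination of at most $N$ circuits $\bc$ such that $c_iw_i>0$ whenever $c_i\ne0$.

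For $\x\in I$ and any $\bc\neq0$, the \emph{equalizing amount} is
\[
d_\bc(\x)\coloneqq\arg\max\{F(\x+t\bc): t\in\mathbb R,\ \x+t\bc\in I\}.
\]
A \emph{round} chooses a circuit $\bc$ and replaces $\x$ by $\x+\theta\,d_\bc(\x)\,\bc$. It is \emph{legitimate} if $0\le\theta\le1$ and \emph{thorough} if $\frac12\le\theta\le1$.

For a pair of differentiable pools, this is the legitimacy of \cite{jiang,rate}. Their halving rule starts at half the largest feasible amount and stops at the first legitimate value. It is thorough, because either the first trial is accepted or twice the accepted amount was rejected. Exact line search is thorough as well.

\begin{definition}[Fair order]
A sequence of legitimate rounds is $T$-fair if any $T$ consecutive rounds contain, for each circuit $\bc$, a thorough round along $\bc$ or $-\bc$.
\end{definition}

For the multi-hop application we must allow small relative errors. An \emph{$\eta$-run} is a sequence $\x^{(k)}\in I$ with a $T$-fair choice of circuits $\bc_k$ and factors $\theta_k$ such that, with $r_k\coloneqq\|\x^{(k)}-\x^*\|$,
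\begin{equation}\label{eqn:run}
\begin{split}
\bigl\|\x^{(k+1)}-\x^{(k)}-\theta_k\,d_{\bc_k}(\x^{(k)})\,\bc_k\bigr\|&\le\eta r_k,\\
\dist\bigl(\x^{(k)}-\x^*,\ker A\bigr)&\le\eta r_k.
\end{split}
\end{equation}
A $T$-fair sequence of rounds from a feasible point is an $\eta$-run for all $\eta\ge0$.

\section{Main result}\label{sec:main}
Prices may react arbitrarily strongly to a change of allocation. The first two lemmas show that equalizing amounts are well behaved regardless.

\begin{lemma}[Comparison]\label{lem:comparison}
For $\x,\y\in I$ and $\bc\ne0$,
\[
d_\bc(\y)-d_\bc(\x)\le\max_{i:\,c_i\ne0}\frac{x_i-y_i}{c_i}.
\]
\end{lemma}
\begin{proof}
Put $\bu=\x+d_\bc(\x)\bc$ and $\bv=\y+d_\bc(\y)\bc$. If the inequality fails, then $(v_i-u_i)/c_i>0$ on the support of $\bc$. For small $t>0$, both $u_i+tc_i$ and $v_i-tc_i$ then lie strictly between $u_i$ and $v_i$. Strict concavity gives
\[
F(\bu+t\bc)+F(\bv-t\bc)>F(\bu)+F(\bv).
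\]
This is impossible, because $\bu$ and $\bv$ are optimal on their lines.\qed
\end{proof}

In particular, $d_\bc$ is $\Lambda$-Lipschitz for every circuit. For every nonzero $\bc\in\ker A$ we have $d_\bc(\x^*)=0$, and hence
\begin{equation}\label{eqn:toward}
d_\bc(\x)\ge\min_{i:\,c_i\neq0}\frac{x_i^*-x_i}{c_i}.
\end{equation}

\begin{lemma}[Error bound]\label{lem:error}
Let $\x\in I$ and $e=\dist(\x-\x^*,\ker A)$. Then
\[
\|\x-\x^*\|\le N\max_{\bc\ \mathrm{circuit}}|d_\bc(\x)|+(1+N\Lambda)e.
\]
\end{lemma}
\begin{proof}
Choose $\w\in\ker A$ within distance $e$ of $\x^*-\x$. We may assume $\w\ne0$. Its conformal decomposition has a term $t\bc$ with $t\ge\|\w\|/N$, and $w_i/c_i\ge t$ on the support of $\bc$. By Eqn~\eqref{eqn:toward},
\[
d_\bc(\x)\ge t-\Lambda e\ge\frac{\|\x-\x^*\|-e}{N}-\Lambda e,
\]
as claimed.\qed
\end{proof}

So a fair run keeps making steps comparable to its distance from $\x^*$. The danger is that these steps lead around in circles. The increase of $F$ does not exclude this uniformly, because a tiny drift against a steep price can pay for many long steps against flat prices. We therefore pass to a limit of instances and build a new potential there.

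Fix a sequence of objectives $F^n=\sum_iE_i^n$ on boxes $I^n$, with equalizing amounts $d^n_\bc$. Let $p_i^n$ be minus the right derivative of $E_i^n$. It is increasing on the interior of $I_i^n$.

\begin{definition}[Admissible segment]
A directed segment $(\bu,\bv)$ with $\bu\ne\bv$ is admissible if the following holds for each point $\z$ strictly between $\bu$ and $\bv$. For all sufficiently large $n$, every $z_i$ with $u_i\ne v_i$ is interior to $I_i^n$, and
\begin{equation}\label{eqn:admissible}
\sum_{i:\,u_i\ne v_i}(v_i-u_i)\,p_i^n(z_i)<0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:limit}
Let $\bv=\bu+t\bc$ with $t>0$ and $\bc\ne0$. Then $(\bu,\bv)$ is admissible in each of the following cases.
\begin{enumerate}
\item[(a)] There are $\bu^n\in I^n$ with $\bu^n\to\bu$ and $\liminf_n d^n_\bc(\bu^n)\ge t$.
\item[(b)] It is a limit of admissible segments of direction $\bc$.
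\end{enumerate}
\end{lemma}
\begin{proof}
Let $\z=\bu+s\bc$ and choose $0<s''<s<s'<t$.

(a) For large $n$ we have $d^n_\bc(\bu^n)>s'$. So $F^n$ has a positive one-sided derivative along $\bc$ at $\bu^n+s'\bc$. Also, each $z_i$ with $c_i\neq0$ lies strictly between $u_i^n$ and $u_i^n+s'c_i$. Hence $z_i$ is interior to $I^n_i$, and by concavity $-\sum_ic_ip_i^n(z_i)$ is at least that derivative.

(b) Fix an approximating segment $(\bu',\bu'+t'\bc)$ with $t'>s'$, so close that each $z_i$ with $c_i\ne0$ lies strictly between $u_i'+s''c_i$ and $u_i'+s'c_i$. Apply its admissibility at these two points and use the monotonicity of $p_i^n$.\qed
\end{proof}

The next lemma is the core of the proof. A \emph{step} of a sequence is a segment between two consecutive distinct terms.

\begin{lemma}[No return]\label{lem:return}
Let $(\x^{(k)})_{k\le0}$ be bounded, with $a_i=\inf_kx_i^{(k)}$ and $b_i=\sup_kx_i^{(k)}$. Let $\mathcal S$ consist of its steps and of all their limits of positive length. Suppose that
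\begin{enumerate}
\item[(i)] every segment in $\mathcal S$ is admissible;
\item[(ii)] $\x^{(0)}$ is a limit point of $\x^{(k)}$ as $k\to-\infty$;
\item[(iii)] whenever $a_i<b_i$, some $(\bu,\bv)\in\mathcal S$ has $u_i<v_i=b_i$, and some $(\bu,\bv)\in\mathcal S$ has $u_i>v_i=a_i$.
\end{enumerate}
Then the sequence is constant.
\end{lemma}
\begin{proof}
Suppose not, and ignore the coordinates with $a_i=b_i$.

\emph{Cells.} Let $O_i$ be the union of the open intervals with ends $u_i,v_i$, over all $(\bu,\bv)\in\mathcal S$. Finitely many of their closures cover $[a_i,b_i]$. Indeed, the two segments in (iii) cover one-sided neighborhoods of $a_i$ and $b_i$. The sequence visits both neighborhoods, and the finitely many steps between two such visits cover the rest. So $O_i$ is $[a_i,b_i]$ minus finitely many points. Call its components \emph{cells}. In each coordinate that it moves, the interior of a segment of $\mathcal S$ stays in one cell.

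For each end $y$ of each cell, some segment of $\mathcal S$ runs in that cell and finishes at $y$. By symmetry let $y$ be an upper end. By (iii) we may assume $y<b_i$. If $x_i^{(0)}\ge y$, then some term below $y$ precedes a term that is at least $y$. If $x_i^{(0)}<y$, the same holds, since by (ii) there are terms below $y$ arbitrarily far in the past. So some step has $u_i<y\le v_i$, and $v_i=y$ because $y\notin O_i$.

Fix one such \emph{arriving segment} for each end. In each cell, fix a compact interval $J$ that contains the corresponding coordinate of the midpoint of every arriving segment that runs in the cell.

\emph{Normalization.} Let $V$ be the space of tuples $\pi=(\pi_i)$ such that $\pi_i$ is a function constant on each cell of $O_i$, and $\sum_i(v_i-u_i)\pi_i(z_i)=0$ inside every segment of $\mathcal S$. It is finite-dimensional. Let $|\cdot|_J$ be the supremum norm over all the intervals $J$.

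For large $n$, choose $\pi^n\in V$ that minimizes $M_n=|p^n-\pi^n|_J$. The strict inequality \eqref{eqn:admissible} at the midpoint of an arriving segment shows that $M_n>0$. Put
\[
q^n\coloneqq\frac{p^n-\pi^n}{M_n}.
\]
Then $q^n$ is increasing within each cell, wherever it is defined, and it satisfies Eqn~\eqref{eqn:admissible} on $\mathcal S$. Moreover,
\begin{equation}\label{eqn:normalized}
|q^n|_J=1,\qquad |q^n-\pi|_J\ge1\quad\text{for all }\pi\in V.
\end{equation}

\emph{The normalized prices are bounded on whole cells.} Let $y$ lie in a cell of coordinate $i$, and let $(\bu,\bv)$ be the segment arriving at the upper end of the cell. Choose $\z$ inside the second half of the segment with $z_i\ge y$. Each term $(v_j-u_j)q^n_j$ increases along the segment and is at least $-|v_j-u_j|$ at the midpoint. So Eqn~\eqref{eqn:admissible} gives, for large $n$,
\[
q_i^n(y)\le q_i^n(z_i)\le\frac{\|\bv-\bu\|_1}{v_i-u_i}.
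\]
The segment arriving at the lower end gives a lower bound in the same way. Neither bound depends on $y$.

By Helly's selection theorem, a subsequence of $q^n$ converges pointwise on the cells. The limit $q$ is bounded, and nondecreasing on each cell. By monotonicity, the norms in Eqn~\eqref{eqn:normalized} are attained at the finitely many ends of the intervals $J$. They therefore pass to the limit, and $q\notin V$.

\emph{The potential.} The function $G(\x)=\sum_i\int_{a_i}^{x_i}q_i$ is Lipschitz. Its derivative along a segment of $\mathcal S$ is
\begin{equation}\label{eqn:derivative}
\sum_i(v_i-u_i)\,q_i(z_i)\le0.
\end{equation}
So $G(\x^{(k)})$ is nonincreasing in $k$, and by (ii) it is constant. By continuity, $G(\bu)=G(\bv)$ for all $(\bu,\bv)\in\mathcal S$.

The sum in Eqn~\eqref{eqn:derivative} is thus nonpositive and nondecreasing along the segment, with integral zero. It vanishes inside the segment. Each of its terms is nondecreasing, so each is constant there. Hence $q_i$ is locally constant on $O_i$, that is, constant on each cell. This gives $q\in V$, a contradiction.\qed
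\end{proof}

\begin{theorem}[Convergence rate]\label{thm:main}
For every matrix $A$ and every $T$ there are $\eta>0$, $C$ and $\rho<1$ with the following property. For every instance of Problem~\eqref{eqn:problem} with matrix $A$, every $\eta$-run satisfies
\[
\|\x^{(k)}-\x^*\|\le C\rho^k\,\|\x^{(0)}-\x^*\|.
\]
In particular, this holds for every $T$-fair sequence of legitimate rounds from a feasible point.
\end{theorem}
\begin{proof}
We may assume $\ker A\ne0$. We claim that for some $K=K(A,T)$, every $\frac1K$-run satisfies
\begin{equation}\label{eqn:claim}
r_K\le\tfrac12\max_{0\le k\le K}r_k.
\end{equation}
This suffices. Lemma~\ref{lem:comparison} gives $r_{k+1}\le(2+\Lambda)r_k$. Applying Eqn~\eqref{eqn:claim} to every window of length $K$, induction yields $r_k\le(2+\Lambda)^K2^{-\lfloor k/K\rfloor}r_0$.

Suppose that for each $n$, some instance $F^n$ has a $\frac1n$-run that violates Eqn~\eqref{eqn:claim} with $K=n$. Translate and scale each instance so that $\x^*=0$ and the maximum in Eqn~\eqref{eqn:claim} is $1$. Index the run by $-n\le k\le0$. Along a diagonal subsequence, for every fixed $k$, the circuit is eventually constant and the iterate converges. We obtain a sequence $\xi=(\x^{(k)})_{k\le0}$ in the unit ball of $\ker A$, with $\|\x^{(0)}\|\ge\frac12$. Its steps are along circuits, and they are admissible by Lemma~\ref{lem:limit}(a).

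Consider $T$ consecutive rounds starting at $k$, and let $\ell$ be their largest displacement in $\xi$. In the $n$-th run, Lemma~\ref{lem:error} gives a circuit with $|d^n_\bc|\ge\|\x^{(k)}\|/N-o(1)$ at time $k$. Before its thorough round, this amount changes by at most $\Lambda T\ell+o(1)$. Hence $2\ell\ge\|\x^{(k)}\|/N-\Lambda T\ell$, that is,
\begin{equation}\label{eqn:motion}
\max_{k\le j<k+T}\|\x^{(j+1)}-\x^{(j)}\|\ge\frac{\|\x^{(k)}\|}{N(2+\Lambda T)}\qquad(k\le-T).
\end{equation}

Let $\Omega$ be the set of all sequences in the unit ball, indexed by $k\le0$, that satisfy Eqn~\eqref{eqn:motion} and whose steps are admissible and along circuits. By Lemma~\ref{lem:limit}(b), $\Omega$ is compact in the product topology, and its members satisfy hypothesis (i) of Lemma~\ref{lem:return}. The shift $S$ that deletes the last term maps $\Omega$ continuously into itself.

\emph{Every $\omega\in\Omega$ has $0$ as a limit point as $k\to-\infty$.} The limit points of $S^j\omega$, as $j\to\infty$, form a nonempty compact $S$-invariant set. Following Birkhoff's recurrence argument, take a minimal nonempty closed invariant subset $\Omega_0$ of it. By minimality, for any $\zeta,\zeta'\in\Omega_0$, the sequence $\zeta'$ is a limit point of $S^j\zeta$.

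Fix $\zeta\in\Omega_0$. Taking $\zeta'=\zeta$ gives (ii). For (iii), suppose that $a_i<b_i$ for $\zeta$. By compactness, the last term of some $\zeta'\in\Omega_0$ has $i$-th coordinate $b_i$. Since shifts of $\zeta'$ approach $\zeta$, an earlier term of $\zeta'$ has a smaller $i$-th coordinate. So $\zeta'$ has a step with $u_i<v_i=b_i$, and this step is a limit of steps of $\zeta$. The same applies to $a_i$. By Lemma~\ref{lem:return}, $\zeta$ is constant, and by Eqn~\eqref{eqn:motion} it is zero. This proves the assertion.

\emph{Closing the path.} Append the term $0$ to $\xi$. The new step has direction $\bc=-\x^{(0)}\in\ker A$. It is admissible by Eqn~\eqref{eqn:toward} and Lemma~\ref{lem:limit}(a). So the extended sequence satisfies (i), and it satisfies (ii) by the assertion just proved.

To check (iii), let $a_i<b_i$ and note that $b_i\ge0$. If $b_i=0$, take the step that leaves the last term with a negative $i$-th coordinate. If $b_i>0$, the closure of $\{S^j\xi:j\ge0\}$ contains a sequence $\omega$ whose last term has $i$-th coordinate $b_i$. Since $\omega\in\Omega$, it has earlier terms arbitrarily close to $0$. Hence it has a step with $u_i<v_i=b_i$, which is a limit of steps of $\xi$. The same applies to $a_i$.

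By Lemma~\ref{lem:return} the extended sequence is constant, which contradicts $\|\x^{(0)}\|\ge\frac12$.\qed
\end{proof}

\begin{remark}
The concavity in Problem~\eqref{eqn:problem} may be arbitrarily weak, so $\kappa$ may be infinite. If $F$ is Lipschitz, the objective gap is at most the Lipschitz constant times the bound of Theorem~\ref{thm:main}.
\end{remark}

\section{Multi-hop routing}\label{sec:multi}
Now the $N$ pools are the arcs of a directed multigraph on tokens. No arc leaves the target token $Y$. Pool $i$ turns $x_i\in[0,X_i]$ units of its tail token into $E_i(x_i)$ units of its head token. Here $E_i$ is strictly concave and $C^1$, with $E_i(0)=0$ and $E_i'>0$. The trader holds $b_v\ge0$ units of each token $v\ne Y$, and maximizes the amount of $Y$ received subject to
\begin{equation}\label{eqn:conservation}
\sum_{i\text{ out of }v}x_i=b_v+\sum_{i\text{ into }v}E_i(x_i)\qquad(v\ne Y).
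\end{equation}
We make two assumptions.
\begin{enumerate}
\item[(E)] Every token $v\neq Y$ has an \emph{exit pool} into $Y$. Its cap exceeds the largest possible right-hand side of Eqn~\eqref{eqn:conservation}.
\item[(B)] In suitable units for the tokens, every pool whose head is not $Y$ satisfies $|E_i'-1|\le\tau$ on $[0,X_i]$.
\end{enumerate}
Assumption (B) is a slippage limit around reference prices. It does not bound $\kappa$, since one pool may cross the band with a tiny input and another with a huge one. It does not restrict the pools into $Y$.

The \emph{multi-hop transfer algorithm} works on simple cycles of the underlying undirected graph. Write $c_i=1$ if pool $i$ is traversed forwards, $c_i=-1$ if backwards, and $c_i=0$ if it is off the cycle. The \emph{return} of the cycle is $\prod_iE_i'(x_i)^{c_i}$. Orient the cycle so that its return is at least $1$. Start it at $Y$ if it contains $Y$, and at any of its tokens otherwise.

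A transfer of size $\delta\ge0$ changes the input of the first pool by $c_i\delta$. It then adjusts each following pool so that Eqn~\eqref{eqn:conservation} holds at the token just passed. If the starting token is not $Y$, the profit in that token is sold through its exit pool. Denote the result by $\x(\delta)$.

The return decreases strictly with $\delta$. Let $\delta^*$ be the largest $\delta$ that keeps all inputs in their intervals and the return at least $1$. A round uses $\delta=\theta\delta^*$, and legitimacy, thoroughness and fairness are defined from $\theta$ as before. For two pools from one token into $Y$, this is the transfer of \cite{jiang}.

\begin{theorem}[Multi-hop rate]\label{thm:multi}
For all $N$ and $T$ there are $\tau>0$, $C$ and $\rho<1$ with the following property. On every network of $N$ pools that satisfies (E) and (B), every $T$-fair sequence of legitimate multi-hop rounds from a feasible allocation satisfies
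\[
\|\x^{(k)}-\x^*\|\le C\rho^k\,\|\x^{(0)}-\x^*\|,
\]
where $\x^*$ is an optimal allocation and amounts are in the units of (B).
\end{theorem}
\begin{proof}
An optimum exists by compactness. Let $A$ be the incidence matrix of the network without the row of $Y$. We compare the algorithm with the instance of Problem~\eqref{eqn:problem} given by
\[
\widetilde E_i(y)\coloneqq\int_0^y\log E_i'(s)\,ds,\qquad I_i=[0,X_i],\qquad\mathbf b=A\x^*.
\]
Each $\widetilde E_i$ is strictly concave. The circuits are the cycles, so $\Lambda=1$. The derivative of $\sum_i\widetilde E_i$ along a cycle is the logarithm of its return. Below, $d_\bc$ refers to this instance.

Passing a pool whose head is not $Y$, in either direction, multiplies the transferred amount by a factor in $[1-\tau,\frac1{1-\tau}]$. Pools into $Y$ occur only first and last in a cycle, so their rates do not affect the changes of the inputs. Counting also the profit sent to an exit pool, we get
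\begin{equation}\label{eqn:straight}
\|\x(\delta)-\x-\delta\bc\|\le\gamma\delta\qquad(0\le\delta\le\delta^*),
\end{equation}
where $\gamma=\gamma(N,\tau)$ tends to $0$ with $\tau$. Assume $\gamma\le\frac12$.

At $\x(\delta^*)$, either the return is $1$, or it exceeds $1$ and a pool on the cycle blocks further motion. In both cases $d_\bc(\x(\delta^*))=0$. Lemma~\ref{lem:comparison}, applied in both directions, and Eqn~\eqref{eqn:straight} give
\begin{equation}\label{eqn:amounts}
|d_\bc(\x)-\delta^*|\le\gamma\delta^*.
\end{equation}
At $\x^*$ every cycle has $\delta^*=0$, since otherwise a transfer would increase the output. So $d_\bc(\x^*)=0$ for all circuits. By Lemma~\ref{lem:error}, $\x^*$ is also the optimum of the comparison instance.

Now let $\x$ satisfy Eqn~\eqref{eqn:conservation}, and put $r=\|\x-\x^*\|$. Then $\delta^*\le2d_\bc(\x)\le2r$. By Eqns~\eqref{eqn:straight} and~\eqref{eqn:amounts},
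\[
\|\x(\theta\delta^*)-\x-\theta\,d_\bc(\x)\,\bc\|\le4\gamma r.
\]
Subtracting Eqn~\eqref{eqn:conservation} at $\x$ and at $\x^*$ gives $\|A(\x-\x^*)\|\le N\tau r$. This residual can be cancelled on the exit pools, so $\dist(\x-\x^*,\ker A)\le N\tau r$.

The iterates therefore form a $\max\{4\gamma,N\tau\}$-run. There are finitely many networks with $N$ arcs, so Theorem~\ref{thm:main} applies with common constants once $\tau$ is small enough.\qed
\end{proof}

\section{One-hop routing}\label{sec:onehop}
For the one-hop problem with $N\ge2$, a different argument gives explicit constants. It also controls the objective gap $h(\x)=F(\x^*)-F(\x)$ relative to its initial value. A \emph{sweep} consists of exactly one thorough round for each pair of pools. The order may change from sweep to sweep.

We slice the problem by price levels, a standard device for separable objectives \cite{bach}. For $\lambda\in\mathbb R$, let $s_i(\lambda)$ maximize $E_i(y)-\lambda y$ over $[0,X]$. It is continuous and nonincreasing in $\lambda$. Define the \emph{excess} and the \emph{shortfall} of pool $i$ by
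\[
\alpha_i(\lambda)\coloneqq(x_i-s_i(\lambda))^+,\qquad\beta_i(\lambda)\coloneqq(s_i(\lambda)-x_i)^+.
\]
Put $\alpha=\sum_i\alpha_i$, $\beta=\sum_i\beta_i$ and $m=\min\{\alpha,\beta\}$. The difference $\alpha-\beta$ does not depend on the allocation. So a round changes $\alpha(\lambda)$, $\beta(\lambda)$ and $m(\lambda)$ by the same amount.

\begin{lemma}[Price levels]\label{lem:levels}
There is $\lambda^*$ such that every feasible $\x$ satisfies
\[
\|\x-\x^*\|_1=2m(\lambda^*),\qquad h(\x)=\int_0^\infty m(\lambda)\,d\lambda.
\]
\end{lemma}
\begin{proof}
Choose $\lambda^*$ with $\sum_is_i(\lambda^*)=X$. Then $x_i^*=s_i(\lambda^*)$, which gives the first identity. It also shows that $m$ vanishes identically at $\x^*$.

Since $E_i(y)-E_i(0)=\int_0^\infty\min\{y,s_i(\lambda)\}\,d\lambda$, we have $F(\x)-F(0)=\int_0^\infty(X-\alpha(\lambda))\,d\lambda$. Subtract this from the same formula at $\x^*$.\qed
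\end{proof}

\begin{lemma}[Effect of a transfer]\label{lem:drop}
A legitimate transfer of $\delta>0$ from $D$ to $R$ lowers $m(\lambda)$ by $\min\{\delta,\alpha_D(\lambda),\beta_R(\lambda)\}$. At every level, $\max\{\alpha_D(\lambda),\beta_R(\lambda)\}\ge\delta$. A thorough round on $\{i,j\}$ lowers $m(\lambda)$ by at least $\frac12\min\{\alpha_i(\lambda),\beta_j(\lambda)\}$. All values are taken before the round.
\end{lemma}
\begin{proof}
Choose $\lambda_0$ with $s_D(\lambda_0)+s_R(\lambda_0)=x_D+x_R$. The equalizing amount is $\alpha_D(\lambda_0)=\beta_R(\lambda_0)\ge\delta$.

If $\lambda\le\lambda_0$, then $\beta_R(\lambda)\ge\delta$. So $R$ acquires no excess, and $\alpha(\lambda)$ falls by $\min\{\delta,\alpha_D(\lambda)\}$. If $\lambda\ge\lambda_0$, then $\alpha_D(\lambda)\ge\delta$, and $\beta(\lambda)$ falls by $\min\{\delta,\beta_R(\lambda)\}$. This proves the first two claims.

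For the third, let $\alpha_i(\lambda),\beta_j(\lambda)>0$. Lemma~\ref{lem:comparison} with $\y=(s_1(\lambda),\dots,s_N(\lambda))$ shows that the equalizing amount from $i$ to $j$ is at least their minimum.\qed
\end{proof}

A sweep can stall only if the excess or the shortfall moves between pools, so that the two do not meet. We show that this cannot continue for long.

\begin{theorem}[One-hop rate]\label{thm:onehop}
For strictly concave increasing trading functions and any feasible start, the allocation $\x'$ reached from $\x$ after $k$ sweeps satisfies
\[
h(\x')\le2^{-\lfloor k/(600N^2)\rfloor}h(\x),\qquad
\|\x'-\x^*\|_1\le2^{-\lfloor k/(600N^2)\rfloor}\|\x-\x^*\|_1.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:levels} and~\ref{lem:drop}, it suffices to show that $600N^2$ sweeps halve $m(\lambda)$ for each fixed $\lambda$. We omit this $\lambda$ from the notation. Let $\alpha^0,\beta^0$ and $m^0>0$ be the initial values. We count the sweeps that end with $m>m^0/2$. Throughout these sweeps, $\alpha\ge\alpha^0/2$ and $\beta\ge\beta^0/2$. At most three of them lower $m$ by $m^0/8$ or more. Call the others \emph{slow}.

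Let $\underline\alpha_i,\underline\beta_i$ be the minima over a sweep. By Lemma~\ref{lem:drop}, the sweep lowers $m$ by at least
\[
\frac12\sum_{i,j}\min\{\underline\alpha_i,\underline\beta_j\}\ge\frac12\min\Bigl\{\sum_i\underline\alpha_i,\sum_j\underline\beta_j\Bigr\}.
\]
So a slow sweep has $\sum_i\underline\alpha_i<\alpha^0/4$ or $\sum_j\underline\beta_j<\beta^0/4$. The cases are symmetric under exchanging donors with receivers. We count the first, in units where $\alpha^0=1$.

For $0<y<X-s_i$, let $\lambda_i(y)$ be the right derivative of $E_i$ at $s_i+y$. Then $\lambda_i(y)\le\lambda$ and $s_i(\lambda_i(y))=s_i+y$. Define
\[
\Phi\coloneqq\sum_{i=1}^N\int_0^{X-s_i}\frac{\alpha(\lambda_i(y))}{(1+Ny)^2}\,dy.
\]
No integrand ever increases. Since $\alpha(\lambda_i(y))\le\alpha(\lambda)\le1$, we have $0\le\Phi\le1$.

Let $\overline\alpha_i$ be the maximum of $\alpha_i$ over the sweep, and put $w_i=1+N\overline\alpha_i$. Suppose a round moves $\alpha_i$ from $a$ to $a'$, and let $y$ lie strictly between them. Then $x_i$ crosses $s_i(\lambda_i(y))$, starting at distance at least $|y-a|$ from it. By the first two claims of Lemma~\ref{lem:drop}, $\alpha(\lambda_i(y))$ falls by at least $|y-a|$. So the $i$-th summand of $\Phi$ falls by at least $(a'-a)^2/(2w_i^2)$.

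Let $\Delta_{ij}$ be the increase of the receiver's excess in the round on $\{i,j\}$. The donor's excess falls by at least as much. Put $W=\sum_i\overline\alpha_i\ge\frac12$. The total variation of all the $\alpha_i$ over the sweep is at least $W-\frac14\ge W/2$. It also equals $2\sum_{i<j}\Delta_{ij}$ plus the fall of $\alpha$, and this fall is below $\frac18\le W/4$. Hence $\sum_{i<j}\Delta_{ij}\ge W/8$.

By AM-GM and Cauchy-Schwarz, the sweep lowers $\Phi$ by at least
\[
\sum_{i<j}\frac{\Delta_{ij}^2}{w_iw_j}\ge\frac{\bigl(\sum_{i<j}\Delta_{ij}\bigr)^2}{\frac12\bigl(\sum_iw_i\bigr)^2}\ge\frac{W^2}{32N^2(1+W)^2}\ge\frac1{288N^2}.
\]
So at most $2\cdot288N^2+3<600N^2$ sweeps end with $m>m^0/2$.\qed
\end{proof}

\section{Examples}\label{sec:examples}
We first show that the factor $N^2$ is needed.

\begin{proposition}\label{prop:lower}
Let $N=4n+1$. There are a one-hop instance, a starting allocation and a fixed cyclic order of the pairs with the following property. After $k\le n^2$ sweeps of exact line search, $\|\x-\x^*\|_1$ is $1-k/n^2$ times its initial value, and $h$ is at least $\frac13(1-k/n^2)$ times its initial value.
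\end{proposition}
\begin{proof}
Let $X=n^2$. One pool, the \emph{sink}, has marginal output decreasing from $4$ to $3$. The others form groups $0,1,2,3$ of $n$ pools each. Write the ranks $r=1,\dots,n^2$ into an $n\times n$ array, row by row.

For each $r$, group $g$ has a unit-length \emph{slot} with label $z=4r-g$. In an even group it belongs to the pool numbered by the row of $r$. In an odd group it belongs to the pool numbered by the column of $r$. Each pool's slots tile $[0,n]$ in increasing order of label. On slot $z$ the marginal output decreases from $2-\frac{z-1}{4n^2}$ to $2-\frac z{4n^2}$. Beyond $n$ it decreases within $(0,1)$.

The optimum puts everything in the sink. An exact round between two other pools fills their slots of lowest label. Start with all slots of group $0$ full.

A sweep has four phases $g=0,1,2,3$. Phase $g$ contains, for each slot $z$ of group $g$, the round between the owner of $z$ and the owner of $z-1$. Here the sink owns label $0$ and counts as row $0$. These pairs are all distinct, because a row and a column determine a rank.

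For even $g$, order the rounds by increasing row of the donor, and then by decreasing $z$. For odd $g$, order them by decreasing row of the receiver, and then by increasing $z$. In both cases each donor meets its slots from the top down, and each receiver meets its slots from the bottom up.

Suppose that at the start of a phase, the only full slots are those of group $g$ with label at most some $z_0$. In the round for $z\le z_0$, the donor's top full slot is $z$ and the receiver's lowest empty slot is $z-1$. Exactly this unit moves. In the round for $z>z_0$, every full slot of the pair has a lower label than every empty one, so nothing moves. Thus every unit's label falls by one in each phase, and exactly one unit reaches the sink in each sweep.

At the start of phase $g$, all other groups are empty. Every pair not yet listed involves at most two groups. Insert it at the start of a phase belonging to another group, where it moves nothing.

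After $k$ sweeps, $n^2-k$ units remain outside the sink. Each contributes $2$ to the distance and between $1$ and $3$ to the gap.\qed
\end{proof}

\begin{remark}
By Lemma~\ref{lem:drop}, a thorough round on a uniformly random pair lowers $m(\lambda)$ by at least $m(\lambda)/N^2$ in expectation. So the worst cyclic order is slower than random choice by a factor $\Omega(N^2)$. Sun and Ye \cite{sun-ye} found a gap of this order for coordinate descent on quadratics.
\end{remark}

Legitimacy cannot be replaced by a sufficient-increase condition. Take $X=1$, $p\ge10$, and
\[
E_1(y)=E_2(y)=E_3(y)=y-\frac{y^p}p,\qquad E_4(y)=3y-\frac{y^2}2.
\]
The optimum is $x_4=1$. Start from $x_1=1$ and repeat the order
\[
\{1,2\},\ \{1,4\},\ \{2,3\},\ \{2,4\},\ \{3,1\},\ \{3,4\}.
\]
Use exact line search in the rounds with pool $4$. In each other round, one pool holds some amount $y$ and the other is empty. Move $(1-5/p)y$. Since $(1-5/p)^p+(5/p)^p<0.01$, every round achieves at least $99\%$ of the best gain for its pair. Yet after $k$ sweeps, $1-x_4=(1-5/p)^{3k}$, which is arbitrarily slow for large $p$.

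Nor can any circuit $\bc$ be left out of the schedule. If $I_i$ is a single point for every $i$ outside the support of $\bc$, then no other circuit can move at all.

\section{Discussion}\label{sec:discussion}
Under a fair schedule, the rate of legitimate transfers is bounded in terms of the constraints and the length of the schedule alone. The examples show that both fairness and the ban on overshooting are needed.

The constants of Theorems~\ref{thm:main} and~\ref{thm:multi}, including the band width $\tau$, come from compactness, and we have no explicit bound on them. A fair schedule must also visit every circuit. There are $\mathcal O(N^2)$ circuits for one hop and $\mathcal O(N^4)$ for a two-hop network with one source token, but general networks can have exponentially many.

We do not know whether assumption (B) can be removed, or whether the number of passes over the circuits needed to halve the error is polynomial in $N$ and $T$ on every network.

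\begin{thebibliography}{99}
\bibitem{bach} Bach, F.: Learning with submodular functions: a convex optimization perspective. Found. Trends Mach. Learn. \textbf{6} (2013)
\bibitem{bolte-pauwels} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. \textbf{195} (2022)
\bibitem{cristofari} Cristofari, A.: An almost cyclic 2-coordinate descent method for singly linearly constrained problems. arXiv:1806.07826 (2018)
\bibitem{hochbaum} Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM \textbf{37} (1990)
\bibitem{jiang} Jiang, R., Li, Z., Wen, L.: Short paper: Transfer algorithm for on-chain one-hop routing. In: Financial Cryptography and Data Security (2026)
\bibitem{rate} Jiang, R., Wen, L.: On the convergence rate of the one-hop transfer algorithm. arXiv:2603.27172 (2026)
\bibitem{continuation} Jiang, R., Wen, L.: Concave continuation: linking routing to arbitrage. arXiv:2604.02909 (2026)
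\bibitem{two-sparse} Jiang, S., Li, L., Sidford, A., Zhang, C.: Two-sparse finite-sum optimization. arXiv:2612.06765 (2026)
\bibitem{karzanov} Karzanov, A.V., McCormick, S.T.: Polynomial methods for separable convex optimization in unimodular linear spaces with applications. SIAM J. Comput. \textbf{26} (1997)
\bibitem{safeguarded} Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. Preprint, arXiv:2612.43460
\bibitem{luo-tseng} Luo, Z.Q., Tseng, P.: On the convergence of the coordinate descent method for convex differentiable minimization. J. Optim. Theory Appl. \textbf{72} (1992)
\bibitem{ramesh} Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169 (2023)
\bibitem{rockafellar} Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications. University of North Carolina Press (1969)
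\bibitem{sun-ye} Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. \textbf{185} (2021)
\bibitem{vegh} V\'egh, L.A.: Concave generalized flows with applications to market equilibria. Math. Oper. Res. \textbf{39} (2014)
\bibitem{weintraub} Weintraub, A.: A primal algorithm to solve network flow problems with convex costs. Management Sci. \textbf{21} (1974)
\end{thebibliography}

\end{document}
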